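# Pointwise and Uniform Approximation Capability of Incremental Constructive Feedforward Neural Networks with Random Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract** An incremental network draws one random hidden unit at a time, gives it the least squares output weight, and never revises that weight. Long, Li and Nan stated that such networks converge in norm to every target in $L^2(R^d)$. We prove that, with probability one, the same networks converge almost everywhere to every target in $L^2(R^d)$, and that they satisfy a local maximal inequality. The result holds for radial basis function (RBF) units and translation and dilation invariant (TDI) units under regularity conditions on the activation and the sampling law. Gaussian units with normal centers and uniform widths satisfy these conditions. Some condition is needed: we construct a network with a Schwartz activation and a positive continuous sampling density that converges in norm and diverges almost everywhere. Finally, we give another explicit weight rule which converges almost surely in any separable Banach space spanned by the units. In particular, it approximates continuous targets uniformly.

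**Keywords** incremental feedforward neural networks; random hidden units; almost everywhere convergence; maximal inequality; uniform approximation.

**MR Subject Classification** 41A30; 42B25; 68T07

## 1. Introduction

The classical approximation theorems for neural networks say that the hidden units span a dense subspace [1–4]. A constructive theory must also say how the weights are found, and in what sense the resulting networks approach the target. A network is used by evaluating it at an input, so a basic question is whether its value at that input converges as the network grows.

A three-layered network with $n$ hidden units computes
$$f_n(x)=\sum_{i=1}^n\beta_ig_i(x),\qquad x\in R^d.\tag{1}$$
An RBF unit has the form $g(|x-a|/b)$ with $a\in R^d$ and $b>0$. A TDI unit has the form $g(\mathbf Ax+\Theta)$ with $\mathbf A$ nonsingular and diagonal. Huang, Chen and Siew [5] proposed to draw the units at random and to put
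$$\beta_n=\frac{\langle e_{n-1},g_n\rangle}{\|g_n\|^2},\qquad e_n=f-f_n,\qquad f_0=0.\tag{2}$$
They considered continuous targets on compact sets. Long, Li and Nan [6, Theorem 3.1] stated that $\|e_n\|\to0$ with probability one for every $f\in L^2(R^d)$ and every nonzero square integrable RBF or TDI activation.

The recursion (2) is the Kaczmarz algorithm, whose norm convergence in infinite dimension was studied by Kwapień and Mycielski [7]. Rates for this and related iterations were obtained by Griebel and Oswald [8] and by Berthier, Bach and Gaillard [9]. Dereziński and Dong [10] recently proved the optimal $O(1/n)$ bound for the mean square residual. These results estimate norms or quadratic functionals. For a general target in $L^2$, norm convergence gives almost everywhere convergence only along a subsequence.

Other modes of convergence are known for other constructions. Neufeld and Schmocker [11] proved universal approximation by random units in separable Banach spaces, with all output weights chosen together. Dai et al. [12] gave pointwise error bounds in a regularized kernel setting, where the old weights are rescaled at each step. Almost everywhere convergence is also known for wavelet expansions [13]. In (1), however, the units are not orthogonal, and their scales arrive in random order.

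We prove that the networks (1)–(2), with no change in the algorithm, converge almost everywhere for every $f\in L^2(R^d)$. To our knowledge, this is the first result of this kind for these networks. It uses more hypotheses on the network than [6], and we show that it is false under the hypotheses of [6] alone. We then show that, after a change of the weight formula, density of the span suffices for convergence in any separable Banach space.

Section 2 contains the definitions and estimates. The three theorems are proved in Section 3, and Section 4 summarizes them.

## 2. Definitions and lemmas

Targets and units are real valued. The norm and inner product of $L^2(R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\hat u$ is the unitary Fourier transform. We put
$$[x]=(1+|x|^2)^{1/2},\qquad \|u\|_{(t)}^2=\int[\xi]^{2t}|\hat u(\xi)|^2d\xi .$$
The positive constants $c,C$ may change from line to line. They never depend on $n$ or on the target.

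Both kinds of units can be written as $g(\omega(x-a)/b)$. For RBF units we regard $g$ as a radial function on $R^d$ and take $\omega=I$. For TDI units we take $b=1/\|\mathbf A\|_{op}$, $\omega=b\mathbf A$ and $a=-\mathbf A^{-1}\Theta$. The normalized unit with parameter $\theta=(a,b,\omega)$ is
$$h_\theta(x)=b^{-d/2}\varphi_\omega\Big(\frac{x-a}{b}\Big),\qquad \varphi_\omega=\frac{g(\omega\,\cdot)}{\|g(\omega\,\cdot)\|}.$$
The parameters $\theta_1,\theta_2,\dots$ are independent with law $\mu$, and $E_n$ denotes conditional expectation given the first $n$ of them. Rule (2) becomes
$$e_{n+1}=e_n-\langle e_n,h_{\theta_{n+1}}\rangle h_{\theta_{n+1}}.\tag{3}$$
We write $D(e)=\int\langle e,h_\theta\rangle^2d\mu(\theta)$.

**Definition 2.1** *The pair $(g,\mu)$ is regular if there are positive numbers $\kappa,\tau,b_0,c_0,C_0$, an even integer $r>s+1$, where $s=(d+\kappa)/2$, and a probability measure $\pi$ on a compact set $\Omega$ of nonsingular diagonal matrices of norm one, with the following properties.*

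*(i) $g\in C^r(R^d)$, $\int g\ne0$, and $|\partial^\nu g(x)|\le C_0e^{-c_0|x|^\tau}$ for $|\nu|\le r$.*

*(ii) On the set $\{b\le b_0\}$,*
$$c_0e^{-C_0|a|^\tau}d\sigma\le d\mu\le C_0\,d\sigma,\qquad\text{where }\ d\sigma=b^{\kappa-1}\,da\,db\,d\pi(\omega).$$

**Remark 2.2** No condition is placed on the sampling of units with $b>b_0$. For RBF units, $\Omega=\{I\}$. For example, the Gaussian activation gives a regular pair when the center and width are independent, the center is normal, Laplace or Student distributed, and the width is uniform on $(0,1)$, exponential, half-normal or gamma distributed. For TDI units, (ii) includes a bound on the aspect ratios of the narrow units.

The next lemma contains the norm convergence stated in [6], for sampling laws of full support. We claim no novelty for it. We include a proof because the argument in [6] takes a norm convergent subsequence of a sequence that is only known to be bounded.

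**Lemma 2.3** *For any $g$ and $\mu$, we have $\sum_{n\ge0}ED(e_n)\le\|f\|^2$. If $D(e)>0$ for every $e\neq0$, then $\|e_n\|\to0$ almost surely.*

**Proof** The first claim follows from $\|e_n\|^2-E_n\|e_{n+1}\|^2=D(e_n)$.

Let $T$ be the self-adjoint operator with $\langle Te,e\rangle=\|e\|^2-D(e)$. Then $0\le T\le I$ and $1$ is not an eigenvalue, so $T^n\to0$ strongly. The martingale differences $\eta_k=e_k-Te_{k-1}$ satisfy $\sum_k E\|\eta_k\|^2\le\|f\|^2$. By dominated convergence,
$$E\|e_n\|^2=\|T^nf\|^2+\sum_{k=1}^nE\|T^{n-k}\eta_k\|^2\to0 .$$
Since $\|e_n\|$ is nonincreasing, it tends to zero almost surely. □

In Lemmas 2.4–2.7 the pair $(g,\mu)$ is regular. Note that $2s>1$. All bounds are uniform in $\omega\in\Omega$.

**Lemma 2.4** *There is $L>0$ such that $v(x)=\exp(-L[x]^\tau)$ satisfies*
$$\|ve\|_{(-s)}^2\le CD(e),\qquad e\in L^2(R^d).$$

**Proof** We use a reproducing formula of the type introduced by Rychkov [14]. Fix $\omega\in\Omega$. With $\delta$ the Dirac measure, put
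$$p=\frac{\varphi_\omega}{\int\varphi_\omega},\qquad Q=\sum_{i=0}^{r-1}(\delta-p)^{*i},\qquad P=Q*p=\delta-(\delta-p)^{*r}.$$
A subscript $t$ denotes the dilation preserving total mass, as in $p_t=t^{-d}p(\cdot/t)$. Let $\varepsilon\le b_0$ be small, $t\in[\varepsilon/2,\varepsilon]$ and $t_i=2^{-i}t$. Define
$$\psi_0=P_{t_1}*Q_{t_0},\qquad \psi_i=(P_{t_{i+1}}-P_{t_{i-1}})*Q_{t_i}\quad(i\ge1).$$
The sum $\sum_{i=0}^M\psi_i*p_{t_i}$ telescopes to $P_{t_{M+1}}*P_{t_M}$, and $\int P=1$. Hence, in $L^2$,
$$\phi=\sum_{i\ge0}(\psi_i*\phi)*p_{t_i}.\tag{4}$$

Convolution preserves the decay in Definition 2.1(i), up to constants, so $|\psi_i(x)|\le Ct_i^{-d}e^{-c|x/t_i|^\tau}$. The Fourier multiplier of convolution with $P$ is $1+O(|\xi|^r)$, so $|\hat\psi_i(\xi)|\le C\min\{1,|t_i\xi|^r\}$ for $i\ge1$. As $r>s$, Plancherel's theorem gives
$$\sum_it_i^{-2s}\|\psi_i*\phi\|^2\le C\|\phi\|_{(s)}^2.\tag{5}$$

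Suppose that $\phi$ is supported in the ball of center $z$ and radius $d$. If $\varepsilon$ is fixed small enough, then
$$\sum_it_i^{-2s}\int e^{C_0|a|^\tau}|\psi_i*\phi(a)|^2da\le Ce^{C|z|^\tau}\|\phi\|_{(s)}^2.\tag{6}$$
Indeed, (5) handles the region $|a-z|\le2d$. Outside that region we use
$$|\psi_i*\phi(a)|\le Ct_i^{-d}e^{-c(|a-z|/t_i)^\tau}\|\phi\|,\qquad |a|^\tau\le2^\tau(|z|^\tau+|a-z|^\tau).$$

Now pair (4) with $e$, and note that $p_{t_i}(\cdot-a)=t_i^{-d/2}h_{(a,t_i,\omega)}/\int\varphi_\omega$. The Cauchy–Schwarz inequality and (6) give
$$\langle e,\phi\rangle^2\le Ce^{C|z|^\tau}\|\phi\|_{(s)}^2\sum_it_i^\kappa\int e^{-C_0|a|^\tau}\langle e,h_{(a,t_i,\omega)}\rangle^2da .$$
Integrating against $(dt/t)\,d\pi$ and using Definition 2.1(ii), we get
$$\langle e,\phi\rangle^2\le Ce^{C|z|^\tau}\|\phi\|_{(s)}^2D(e).\tag{7}$$

Take a smooth partition of unity $\eta_z=\eta(\cdot-z)$, $z\in Z^d$, subordinate to these balls. For an arbitrary test function $\phi$ we have $\|v\eta_z\phi\|_{(s)}\le C_Le^{-L|z|^\tau/2}\|\phi\|_{(s)}$. Apply (7) to each $v\eta_z\phi$ and sum the square roots. For large $L$ this gives $|\langle ve,\phi\rangle|\le CD(e)^{1/2}\|\phi\|_{(s)}$, as required. □

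Fix $\chi\in C_c^\infty(R^d)$, on which constants may now depend, and put
$$h_\theta'=(\chi-\chi(a))h_\theta .$$

**Lemma 2.5** *There is $b_1\in(0,\min\{1,b_0\}]$ such that, with $\int'$ denoting integration over $\{b\le b_1,\ \omega\in\Omega\}$, all $e,u\in L^2(R^d)$ satisfy*
$$\|\chi e\|_{(-s)}^2+\int' b^{-2}\langle e,h'_\theta\rangle^2d\sigma\le CD(e),\tag{8}$$
$$\int'\langle u,h'_\theta\rangle^2d\sigma\le C\|u\|_{(-s-1)}^2.\tag{9}$$
*Moreover, $\|h_\theta'\|_{(1)}\le C$ on this set of parameters, and $\|\chi h_\theta\|_{(s+1)}\le C$ for $b>b_1$.*

**Proof** Call a family $K_\theta=b^{-d/2}k_\theta((\cdot-a)/b)$ admissible if $|\partial^\nu k_\theta(y)|\le C[y]^{-d-1}$ for $|\nu|\le r$. Write $u=(1-b^2\Delta)^{r/2}u_b$. Integration by parts and Young's convolution inequality give $\int\langle u,K_\theta\rangle^2da\le Cb^d\|u_b\|^2$. Since $r>s+1$, it follows that for $i=0,1$,
$$\int' b^{2i}\langle u,K_\theta\rangle^2d\sigma\le C\int|\hat u(\xi)|^2\int_0^1\frac{b^{2s+2i-1}}{[b\xi]^{2r}}\,db\,d\xi\le C\|u\|_{(-s-i)}^2.\tag{10}$$

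The function $y\mapsto b^{-1}(\chi(a+by)-\chi(a))$ and its derivatives up to order $r$ are bounded by $C[y]$. So $h'_\theta/b$ is admissible. This gives (9) and $\|h'_\theta\|_{(1)}\le C$.

On the support of the same function, either $a$ or $a+by$ lies in $\operatorname{supp}\chi$. Hence $|a+by|\le C+b_1|y|$ there, and $1/v(a+by)$ and its derivatives are bounded by $C\exp(Cb_1^\tau|y|^\tau)$. For small $b_1$, the decay of $\varphi_\omega$ shows that $h'_\theta/(bv)$ is admissible too. Apply (10) with $i=0$ and $u=ve$, and then Lemma 2.4. This bounds the integral in (8). The other term is bounded by Lemma 2.4, because $\chi/v\in C_c^\infty$.

Finally, $\|\omega/b\|_{op}\le1/b_1$ for $b>b_1$, so $\|h_\theta\|_{(r)}\le C$ for these units. □

After $n$ steps, the network has resolved the frequencies up to about $n^{1/(2s)}$. These form about $\log n$ dyadic bands, and estimating each band by Lemma 2.3 alone would lose a logarithm. To avoid this loss we use a slowly varying Fourier weight, in the spirit of frequency envelopes [15]. It is large in the middle of the resolved range and of order one at both ends.

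For $0<\gamma\le1/(8s)$, define
$$w_n(t)=\min\{t,\,1+nt^{-2s}\}^\gamma,\qquad t\ge1 .$$
Then $w_0=1$, and
$$1\le w_n(t)\le t,\qquad 0\le w_{n+1}(t)-w_n(t)\le t^{-2s},\qquad \Big|\log\frac{w_n(t)}{w_n(t')}\Big|\le2s\gamma\Big|\log\frac t{t'}\Big|.\tag{11}$$
Let $W_n$ be the Fourier multiplier with symbol $w_n([\xi])$. It is bounded and invertible on $L^2$. Put
$$N_n(u)=\|W_n^{1/2}u\|_{(-s)}^2,\qquad \tilde w=w_n(1/b).$$

**Lemma 2.6** *With constants independent of $n$ and $\gamma$,*
$$cN_n(u)\le\int'\tilde w\,\langle u,h_\theta\rangle^2d\sigma\le CN_n(u),\tag{12}$$
$$\int'\tilde w^{-1}\langle W_nu-\tilde wu,h_\theta\rangle^2d\sigma\le C\gamma^2N_n(u).\tag{13}$$
*If $\gamma$ is small enough, then $\|W_n^{1/2}h_\theta\|^2\le\frac98\tilde w$ for all $n$, $b\le b_1$ and $\omega\in\Omega$.*

**Proof** Put $w=w_n([\xi])$, $t=b[\xi]$ and $Z=\max\{t,1/t\}$. By (11),
$$Z^{-1/4}\le\frac{\tilde w}{w}\le Z^{1/4},\qquad \frac{(w-\tilde w)^2}{\tilde w}\le4w\sinh^2(s\gamma\log Z)\le C\gamma^2wZ^{1/2}.$$
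By Plancherel's theorem, $\int\langle u,h_\theta\rangle^2da$ is a fixed multiple of $b^d\int|\hat u(\xi)|^2|\hat\varphi_\omega(b\xi)|^2d\xi$. Also $|\hat\varphi_\omega(b\xi)|\le C(1+t)^{-r}$, and
$$\int_0^{b_1}Z^{1/2}(1+t)^{-2r}b^{2s-1}db\le C[\xi]^{-2s}.$$
This proves (13) and the upper bound in (12).

Since $\int g\ne0$, there is $\varepsilon\le b_1$ with $|\hat\varphi_\omega(\eta)|\ge c$ for $|\eta|\le\varepsilon$. Restricting the integral in $b$ to $\varepsilon/2\le t\le\varepsilon$ gives the lower bound in (12).

Finally, (11) and the substitution $\eta=b\xi$ give
$$\tilde w^{-1}\|W_n^{1/2}h_\theta\|^2-1\le C\int[\eta]^{-2r}\Big(\max\{[\eta],|\eta|^{-1}\}^{2s\gamma}-1\Big)d\eta .$$
The right side tends to zero with $\gamma$, by dominated convergence. □

We now apply these estimates to the localized error. Put
$$u_n=\chi e_n,\qquad \zeta_{n+1}=u_n-u_{n+1},\qquad \bar\zeta_{n+1}=E_n\zeta_{n+1}.$$

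**Lemma 2.7** *For some $\gamma>0$, independent of $f$, the numbers*
$$G_n=E\Big(\|W_n^{1/2}u_n\|_{(-s)}^2+\|W_n^{1/2}\zeta_{n+1}\|^2+\|W_n^{1/2}\bar\zeta_{n+1}\|_{(s)}^2\Big)$$
*satisfy $\sum_{n\ge0}G_n\le C\|f\|^2$.*

**Proof** Condition on the first $n$ units, and drop the subscripts from $e_n,u_n,W_n,N_n,h_\theta,h'_\theta$. Put $\alpha=\langle e,h\rangle$. If the next unit is $h$, then $\|W^{1/2}u\|^2$ changes by
$$\Lambda_\theta=-2\alpha\langle Wu,\chi h\rangle+\alpha^2\|W^{1/2}\chi h\|^2 .$$
By (11) and (8),
$$\|Wu\|_{(-s-1)}^2\le\|u\|_{(-s)}^2\le CD(e).\tag{14}$$
Thus Lemma 2.5 gives $\int_{b>b_1}|\Lambda_\theta|\,d\mu\le CD(e)$.

For $b\le b_1$, put
$$z=\chi(a)\alpha,\qquad y=\langle e,h'\rangle,\qquad q=\langle Wu-\tilde wu,h\rangle .$$
Since $\chi h=\chi(a)h+h'$, we have $\langle u,h\rangle=z+y$ and
$$\alpha\langle Wu,\chi h\rangle=z(\tilde wz+\tilde wy+q)+\alpha\langle Wu,h'\rangle .$$
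The bounds $\|W^{1/2}h\|^2\le\frac98\tilde w$ and $\|W^{1/2}h'\|\le\|h'\|_{(1)}\le C$ give
$$\alpha^2\|W^{1/2}\chi h\|^2\le\tfrac54\tilde wz^2+C\alpha^2.\tag{15}$$
Consequently,
$$\Lambda_\theta\le-\tfrac14\tilde wz^2+4\tilde wy^2+4\tilde w^{-1}q^2+C\alpha^2+\langle Wu,h'\rangle^2.\tag{16}$$

As $\tilde w\le1/b$, (8) gives $\int'\tilde wy^2d\sigma\le CD(e)$. The number $z$ vanishes unless $a\in\operatorname{supp}\chi$, and for such $a$ the measures $\mu$ and $\sigma$ are comparable on $\{b\le b_1\}$. Using $z=\langle u,h\rangle-y$ and (12), we obtain
$$cN(u)-CD(e)\le\int'\tilde wz^2d\mu\le CN(u)+CD(e).\tag{17}$$
Integrate (16), using (9), (13), (14) and (17). Together with the bound for $b>b_1$, this gives
$$\int\Lambda_\theta\,d\mu\le-(c-C\gamma^2)N(u)+CD(e).$$
These constants do not depend on $\gamma$, so we may fix $\gamma$ with $C\gamma^2\le c/2$.

By (11) and (8), replacing $W_n$ by $W_{n+1}$ increases $\|W_n^{1/2}u_{n+1}\|^2$ by at most $CD(e_{n+1})$. Hence
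$$E\|W_{n+1}^{1/2}u_{n+1}\|^2+cEN_n(u_n)\le E\|W_n^{1/2}u_n\|^2+CE\big(D(e_n)+D(e_{n+1})\big).$$
Summing over $n$ and using $W_0=I$ and Lemma 2.3, we get $\sum_nEN_n(u_n)\le C\|f\|^2$.

It remains to bound the other two terms of $G_n$ by $CE(N(u)+D(e))$. For $\zeta_{n+1}$ this follows from (15), (17) and the last bound of Lemma 2.5. For $\bar\zeta_{n+1}$, take $\phi\in L^2$ and write
$$\langle\bar\zeta_{n+1},W\phi\rangle=\int' z\langle h,W\phi\rangle d\mu+\int'\alpha\langle h',W\phi\rangle d\mu+\int_{b>b_1}\alpha\langle\chi h,W\phi\rangle d\mu .$$
By (12) and (13), $\int'\tilde w^{-1}\langle h,W\phi\rangle^2d\sigma\le CN(\phi)$. Also $\|W\phi\|_{(-s-1)}^2\le N(\phi)$. The Cauchy–Schwarz inequality, (17) and Lemma 2.5 therefore give
$$\langle W^{1/2}\bar\zeta_{n+1},W^{1/2}\phi\rangle^2\le C\big(N(u)+D(e)\big)\|W^{1/2}\phi\|_{(-s)}^2 .$$
The required bound follows by duality. □

**Lemma 2.8** *Let $X_n$ be a real, adapted, square integrable process, and let $Y_{n+1}=X_n-X_{n+1}$. Then, with an absolute constant $C$,*
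$$E\max_{k\le n\le l}X_n^2\le CE\Big(X_k^2+\sum_{n=k}^{l-1}\big(|X_nE_nY_{n+1}|+Y_{n+1}^2\big)\Big).$$

**Proof** With $Y'_{n+1}=Y_{n+1}-E_nY_{n+1}$, we have
$$X_{n+1}^2-X_n^2=-2X_nE_nY_{n+1}+Y_{n+1}^2-2X_nY'_{n+1}.$$
Davis's inequality [16] bounds the expected maximum modulus of a martingale starting at zero by a constant times its expected square function. Let $X^*=\max_{k\le n\le l}|X_n|$. The partial sums of the last term thus contribute at most
$$CE\Big[X^*\Big(\sum (Y_{n+1}')^2\Big)^{1/2}\Big]\le\tfrac12E(X^*)^2+CE\sum Y_{n+1}^2 .$$
Absorbing the first term on the right proves the lemma. □

## 3. Main results and proof

**Theorem 3.1** *Let $(g,\mu)$ be regular, and let the output weights be given by (2). For every $f\in L^2(R^d)$, with probability one, $\|f-f_n\|\to0$ and*
$$\lim_{n\to\infty}f_n(x)=f(x)\quad\text{for almost every }x\in R^d.\tag{18}$$
*Moreover, for every ball $B$ there is a constant $C_B$, independent of $f$, such that*
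$$E\int_B\sup_n|f_n(x)|^2dx\le C_B\|f\|^2.\tag{19}$$

**Proof** Norm convergence follows from Lemmas 2.3 and 2.4. For the other claims, take $\chi=1$ on $B$ and fix $\gamma$ as in Lemma 2.7. It suffices to prove that $u_n\to0$ almost everywhere with probability one, and that $E\|\sup_n|u_n|\|^2\le C\|f\|^2$.

Let $\Phi$ be smooth and even, with $0\le\Phi\le1$, $\Phi=1$ for $|\xi|\le1$ and $\Phi=0$ for $|\xi|\ge2$. Let $S_j$ be the multiplier $\Phi(2^{-j}\xi)$, and put $\Delta_0=S_0$ and $\Delta_m=S_m-S_{m-1}$. The symbol of $\Delta_m$ is supported where $[\xi]$ is comparable to $2^m$.

Put $n_j=\lceil2^{2sj}\rceil$ and $I_j=\{n:n_j\le n<n_{j+1}\}$. The size of $I_j$ is comparable to $2^{2sj}$. Define the martingale
$$V_n=\chi f-\sum_{k=1}^n(\zeta_k-\bar\zeta_k).$$
For $j\ge1$ and $n\in I_j$, we split the error as
$$u_n=S_ju_n-\sum_{k=1}^n(I-S_j)\bar\zeta_k+(I-S_j)V_n.\tag{20}$$

First, we estimate $S_ju_n$. Let $0\le m\le j$ and $I_j^*=I_{j-1}\cup I_j$. For $n\in I_j^*$ and $\xi$ in the support of the symbol of $\Delta_m$,
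$$w_n([\xi])\ge c\,2^{\gamma\min\{m,j-m\}}.$$
Apply Lemma 2.8 to $X_n=\Delta_mu_n(x)$, average over the starting times $k\in I_{j-1}$, and integrate in $x$. Using $|I_{j-1}|^{-1}\le C2^{-2sm}$ and $2|XY|\le2^{-2sm}X^2+2^{2sm}Y^2$, we get
$$\begin{aligned}
E\Big\|\max_{n\in I_j}|\Delta_mu_n|\Big\|^2
&\le C\sum_{n\in I_j^*}E\Big(2^{-2sm}\|\Delta_mu_n\|^2+2^{2sm}\|\Delta_m\bar\zeta_{n+1}\|^2+\|\Delta_m\zeta_{n+1}\|^2\Big)\\
&\le C\,2^{-\gamma\min\{m,j-m\}}\sum_{n\in I_j^*}G_n .
\end{aligned}$$
The sum $\sum_{m=0}^j2^{-\gamma\min\{m,j-m\}/2}$ is bounded independently of $j$. Hence Minkowski's inequality and Lemma 2.7 give
$$\sum_{j\ge1}E\Big\|\max_{n\in I_j}|S_ju_n|\Big\|^2\le C\sum_nG_n\le C\|f\|^2.\tag{21}$$

Next, the second term of (20) is bounded in absolute value, for all $n\in I_j$, by
$$A_j=\sum_{0\le k<n_{j+1}}|(I-S_j)\bar\zeta_{k+1}|.$$
We have $E\|(I-S_j)\bar\zeta_{k+1}\|^2\le2^{-2sj}G_k$. By the Minkowski and Cauchy–Schwarz inequalities,
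$$E\|A_j\|^2\le2^{-2sj}\Big(\sum_{k<n_{j+1}}G_k^{1/2}\Big)^2\le Cn_{j+1}^{-1/2}\sum_{k<n_{j+1}}(k+1)^{1/2}G_k .$$
Since $n_j$ grows geometrically,
$$\sum_{j\ge1}E\|A_j\|^2\le C\sum_kG_k\le C\|f\|^2.\tag{22}$$
By (21) and (22), the first two terms of (20) satisfy the required maximal bound. Their maxima over $I_j$ are square summable in $j$ almost everywhere with probability one, and so tend to zero.

Finally, we treat the martingale term. Lemma 2.7 gives $\sum_kE\|\zeta_k\|^2\le C\|f\|^2$, so $V_n$ converges in mean square to some $V_\infty$. Put $V_k^*=\sup_{n\ge k}|V_n-V_\infty|$. Doob's inequality, applied at almost every $x$ and then integrated, gives
$$E\big\|\sup_n|V_n|\big\|^2\le C\|f\|^2,\qquad E\|V_k^*\|^2\to0 .$$
Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2$. The operators $S_j$ form an approximate identity with a Schwartz kernel. Hence, for every $u\in L^2$, we have $|(I-S_j)u|\le C\mathcal Mu$ and $S_ju\to u$ almost everywhere.

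The third term of (20) is therefore dominated by $C\mathcal M(\sup_n|V_n|)$, which gives its maximal bound. For every $k$ we also have, almost everywhere,
$$\limsup_{j\to\infty}\max_{n\in I_j}|(I-S_j)V_n|\le C\mathcal MV_k^* .$$
Letting $k\to\infty$ shows that the left side vanishes almost everywhere with probability one.

The finitely many indices $n<n_1$ are covered by $\|e_n\|\le\|f\|$. This proves (19), and (18) on $B$. Countably many balls cover $R^d$, so the proof is complete. □

The next theorem shows that the regularity hypothesis cannot simply be omitted.

**Theorem 3.2** *For $d=1$ there are an even Schwartz activation $g$, a positive continuous sampling density for $(a,b)\in R\times(0,\infty)$, and a target $f\in L^2(R)$ with the following property. With probability one, the RBF networks (1)–(2) satisfy $\|f-f_n\|\to0$ and $\sup_n|f_n(x)|=\infty$ for almost every $x$.*

**Proof** Let $g$ be the Meyer wavelet, translated so that it is even. It is a real Schwartz function, and its spectrum $\operatorname{supp}\hat g$ is compact and omits $0$. Every element of the Meyer orthonormal basis is then a normalized RBF unit. Since $h_\theta$ depends continuously on $\theta$, Lemma 2.3 gives norm convergence for any positive sampling density.

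We use the theorem of Ul'yanov and Olevskii [17, Chapter III]: for every complete orthonormal system in $L^2(0,1)$, some series with square summable coefficients has, after a rearrangement, unbounded partial sums almost everywhere. A change of variable transfers this to $L^2(R)$. Fix such a rearranged series $\sum c_k\psi_k$ in the Meyer basis.

We choose successive finite blocks $\Gamma_j$ of indices, and numbers $R_j$, starting from $R_1=1$. The wavelets whose spectra meet $[-R_j,R_j]$ have widths bounded below. The sum of their squares is therefore bounded, and their part of the series converges absolutely. Delete them, together with all terms up to the end of $\Gamma_{j-1}$. The remaining series still has unbounded partial sums almost everywhere. So it has a finite initial block $\Gamma_j$ with
$$\max_k\Big|\sum_{i\in\Gamma_j,\,i\le k}c_i\psi_i(x)\Big|>jR_j\tag{23}$$
on $[-j,j]$, outside a set of measure $2^{-j}$. Choose $R_{j+1}>R_j+1$ so that the spectra of this block lie in $O_j=\{R_j<|\xi|<R_{j+1}\}$.

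Relabel the retained terms by $1,2,\dots$, and let $f$ be their sum in $L^2$. Put
$$K_j=\max\Gamma_j,\qquad p_k=2^{-k^2-1},\qquad T_k=2^{k^2+k}.$$
We sample from the following mixture.

* With probability $p_k$, draw a unit with label $k$. Its parameter has a continuous density supported in a small compact neighborhood of the parameter of $\psi_k$. For $k\in\Gamma_j$, this neighborhood is so small that the normalized unit has spectrum in $O_j$ and lies within $2^{-K_j}/T_{K_j}$ of $\psi_k$.
* With the remaining probability, draw an unlabeled unit from a positive continuous density. Make small widths so rare that, for every $j$, the spectrum leaves $[-R_j,R_j]$ with probability at most $2^{-j}/T_{K_j}$.

The neighborhoods are locally finite in $R\times(0,\infty)$, so the total density is positive and continuous.

The labels seen by time $T_k$ are exactly $1,\dots,k$, except with probability at most $k\exp(-2^{k-1})+2^{-k}$. By the Borel–Cantelli lemma, almost surely this holds for all large $k$. Likewise, for all large $j$, every unlabeled unit drawn by time $T_{K_j}$ has spectrum in $[-R_j,R_j]$.

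Fix such an outcome, a large $j$, and $k\in\Gamma_j$. The spectrum of $f_{T_k}$ lies in $[-R_{j+1},R_{j+1}]$. Its component with spectrum in $[-R_j,R_j]$ is bounded pointwise by $2R_j\|f\|$, since $\|f_{T_k}\|\le2\|f\|$.

Up to time $T_k$, only units labeled in $\Gamma_j$ act on the component of the error with spectrum in $O_j$. Replacing such a unit by its wavelet changes the projection in (3) by at most $2^{1-K_j}/T_{K_j}$ in operator norm. Hence the component of $f_{T_k}$ with spectrum in $O_j$ equals
$$\sum_{i\in\Gamma_j,\,i\le k}c_i\psi_i+\rho_k,\qquad\|\rho_k\|\le2^{1-k}\|f\|.$$
In particular, $\rho_k\to0$ almost everywhere. Almost every $x$ satisfies (23) for all large $j$, so $\sup_k|f_{T_k}(x)|=\infty$ almost everywhere. □

If the weight formula may be changed, no regularity is needed and the uniform norm can be reached. Let $X$ be a real separable Banach space. Let $J_n\in X^*$ satisfy $\|J_n\|\le1$ and $J_n(e_n)=\|e_n\|_X$, and depend weak\* measurably on the first $n$ units. Consider the weights
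$$\beta_n=\lambda_n\frac{J_{n-1}(g_n)}{\|g_n\|_X^2}.\tag{24}$$

**Theorem 3.3** *Let $g_n$ be independent, identically distributed, nonzero elements of $X$, and suppose that the support of their law spans a dense subspace. There is a deterministic sequence $\lambda_n>0$, depending only on $X$ and this law, such that for every $f\in X$ the weights (24) give $\|f-f_n\|_X\to0$ almost surely.*

**Proof** As in [12], we separate a Hilbert space iterate from a martingale error. Put $h_n=g_n/\|g_n\|_X$, and let $\nu$ be its law.

First, we choose the step sizes. Take a Hilbert space $H$ densely embedded in $X$ with $\|\cdot\|_X\le\|\cdot\|_H$. For instance, take the image of $\ell^2$ under $(a_i)\mapsto\sum2^{-i}a_iy_i$, with the quotient norm, where $(y_i)$ is dense in the unit sphere. Define the infimal convolution
$$F(u)=\inf_{y\in H}\big(\|u-y\|_X+\|y\|_H^2\big).$$
It is convex, even and Lipschitz, and $\|u\|_X-\frac14\le F(u)\le\|u\|_X$. The parallelogram law in $H$ gives
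$$F(u+u')+F(u-u')\le2F(u)+2F(u').$$
By Jensen's inequality, every bounded random vector $Y$ of mean zero therefore satisfies
$$EF(u+Y)\le F(u)+2EF(Y).\tag{25}$$

The function $\varrho(t)=EF(th_1)/t$ is nondecreasing. By the density of $H$ and dominated convergence, $\varrho(t)\to0$ as $t\to0$. Choose a nonincreasing sequence $\lambda_n$ with
$$\sum_n\lambda_n=\infty,\qquad \sum_n\lambda_n\Big(\sqrt{\lambda_n}+(\lambda_1+\dots+\lambda_n)\,\varrho(\sqrt{\lambda_n})\Big)<\infty.\tag{26}$$
For example, repeat the value $1/L_i$ exactly $L_i$ times, for integers $L_i$ increasing fast enough.

Next, we estimate the martingale error. Define $U:L^2(\nu)\to X$ by $U\phi=\int\phi(h)h\,d\nu(h)$. Then $\|U\|\le1$. Its range is dense, because a functional annihilating the range vanishes on the support of $\nu$. Regard $J_n$ as an element of the unit ball of $L^2(\nu)$, and put
$$\phi_n=\sum_{k=1}^n\lambda_kJ_{k-1},\qquad M_n=\sum_{k=1}^n\lambda_k\big(J_{k-1}(h_k)h_k-UJ_{k-1}\big).$$
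Then $M_n$ is a martingale and $e_n=f-M_n-U\phi_n$.

Convexity and evenness give $EF(t(M_k-M_{k-1}))\le EF(2t\lambda_kh_k)$ for $t>0$. Iterating (25) with $t=1/(2\sqrt{\lambda_m})$, we obtain for $n\ge m$
$$E\|M_n-M_{m-1}\|_X\le\sqrt{\lambda_m}+4\sum_{k\ge m}\lambda_k\varrho(\sqrt{\lambda_k}).$$
So $M_n$ converges in $L^1$ to some $M_\infty$, and also almost surely by Doob's inequality. By (26), almost surely,
$$\sum_m\lambda_m\|M_\infty-M_{m-1}\|_X<\infty.\tag{27}$$

Fix such an outcome. The function $\Psi(\phi)=\|f-M_\infty-U\phi\|_X$ is $1$-Lipschitz on $L^2(\nu)$ and has infimum zero. Put $a_n=\Psi(\phi_n)$, so that $|a_n-a_{n-1}|\le\lambda_n$. For every $\phi$,
$$J_{n-1}(U\phi_{n-1}-U\phi)\le\Psi(\phi)-a_{n-1}+2\|M_\infty-M_{n-1}\|_X .$$
Expand $\|\phi_n-\phi\|^2_{L^2(\nu)}$ as in the standard analysis of the subgradient method, and sum. By (26) and (27), there are $\epsilon_m\to0$ such that, for all $l>m$ and all $\phi$,
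$$2\sum_{n=m+1}^l\lambda_n\big(a_{n-1}-\Psi(\phi)\big)\le\|\phi_m-\phi\|_{L^2(\nu)}^2+\epsilon_m.\tag{28}$$
Since $\sum\lambda_n=\infty$ and $\inf\Psi=0$, this gives $\liminf a_n=0$.

Suppose that $\limsup a_n>3\delta>0$. Then there are arbitrarily large $m<l$ with $a_m\le\delta$, $a_l\ge3\delta$, and $a_n>\delta$ for $m<n\le l$. Take $\phi=\phi_m$ in (28). All terms on the left are nonnegative, and the steps with $a_{n-1}\ge2\delta$ have total size at least $\delta-\lambda_m$. Hence $2\delta(\delta-\lambda_m)\le\epsilon_m$, which is false for large $m$. Therefore $a_n\to0$, and so $\|e_n\|_X\to0$. □

**Remark 3.4** The density hypothesis in Theorem 3.3 is clearly necessary. For sampling laws of full support, it holds in the following cases.

* $X=L^2(R^d)$, with any activation allowed in [6] (see Lemmas 2.5 and 2.7 there).
* $X=L^p(R^d)$, $1\le p<\infty$, or $X=C_0(R^d)$, with RBF or TDI units, $g\in X\cap L^1$ and $\int g\ne0$. Here the normalized dilates of $g$ form an approximate identity.

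In $C_0(R^d)$, rule (24) involves no integral. If $|e_{n-1}|$ attains its maximum at $x_n$, it reads
$$\beta_n=\lambda_n\,\operatorname{sgn}\big(e_{n-1}(x_n)\big)\,\frac{g_n(x_n)}{\|g_n\|_\infty^2}.$$
For Gaussian RBF units with $E|\log b|^3<\infty$, one may take $\lambda_n=1/n$. Indeed, let $H$ be the Sobolev space of order $d$, suitably normed. Then $\|h_1\|_H^2\le C(b+1/b)^d$. Hence $\varrho(t)\le E\min\{1,t\|h_1\|_H^2\}=O(\log^{-3}(1/t))$, and (26) holds.

## 4. Conclusion

For regular RBF and TDI networks, the construction of [5, 6] converges at almost every input, for every square integrable target. The maximal inequality (19) controls all network sizes at once, so it still applies when the size is chosen separately for each input. These conclusions fail in the full generality of [6], even for a Schwartz activation. With the weights (24), density of the span is enough for almost sure convergence in any separable Banach space, including $L^1(R^d)$ and $C_0(R^d)$. We do not claim that Definition 2.1 is the weakest sufficient condition. In particular, Theorem 3.1 does not cover discontinuous activations, or narrow TDI units with unbounded aspect ratios.
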